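\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RP}{\textsc{Route Pricing}}
\newcommand{\TP}{\textsc{$T$-path-Penalties}}
\newcommand{\fes}{\operatorname{fes}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\parbox{0.94\linewidth}{#1\\[2pt]
\textbf{Input:} #2\\ \textbf{Task:} #3}}\end{center}}

\title{Guiding a present-biased agent along a prescribed route\\
by prices is a stochastic game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Kleinberg and Oren, a present-biased agent walks through a task
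graph and discounts every cost except the next one by a factor $\beta$. Belova
et al.\ (2024) showed that it is hard to guide such an agent through prescribed
tasks by deleting or adding arcs. They proposed two further tools for study:
changing the weights of arcs, and offering intermediate rewards.

We determine the complexity of both tools, for every fixed rational
$0<\beta<1$, when the prescribed tasks form the agent's whole route and keep
their costs. Choosing the other weights from given intervals is polynomial-time
equivalent to solving \emph{simple stochastic games}, even if weights may only
be lowered. Placing rewards subject to a cap at each vertex is polynomial-time
equivalent to solving \emph{mean-payoff games}. Thus both problems are in
$\NP\cap\coNP$, and recent preprints on these games give quasipolynomial and
polynomial algorithms, respectively. We also give a fully polynomial
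approximation scheme for minimizing the largest penalty.

The problem becomes $\NP$-complete if the prescribed weights are also
adjustable, or if the total change is bounded. If only $k$ tasks are prescribed
and the principal chooses the rest of the route, then, with unlimited penalties
and fixed $\beta$, the best polynomial-time approximation ratio for the least
sufficient reward is $\Theta(k)$, unless $\mathsf P=\NP$.
\end{abstract}

\section{Introduction}

People tend to give the task in front of them more weight than the tasks that
come later. This \emph{present bias} explains why plans made in good faith are
revised or dropped~\cite{Akerlof}. Kleinberg and Oren~\cite{KO} modeled it by a
walk in a weighted acyclic graph. In their model, Belova, Dementiev, Fomin,
Golovach, and Ignatiev~\cite{BDFGI} asked how a principal can lead the agent
through a set $T$ of prescribed tasks without making her give up. They studied
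deleting and adding arcs, and found both problems hard. They closed by proposing
two other tools: changing the weights, which they expected to be considerably
more difficult, and placing intermediate rewards. These two tools are our
subject. We start with an example.

\medskip\noindent\textbf{Motivating by prices.}
Carol is a trainee with bias $\beta=1/2$. Her course consists of four modules
$sa$, $ab$, $bc$, $ct$, each of cost $4$. The certificate is worth $18$, which
she perceives as $9$. After the first module she may take an exemption exam
$at$ of cost $6$. Her supervisor wants her to complete all four modules.

At $a$, Carol perceives the remaining modules as costing $4+8/2=8$, so she takes
the exam. Cancelling the exam does not help: at $s$ she would perceive the cost
$4+12/2=10>9$ and never start. Suppose instead that the exam costs $x$, where
$8<x\le 10$. At $s$, Carol plans to take it, perceives the cost $4+x/2\le9$, and
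starts. At $a$ she changes her mind, and she finishes the course.

An optional task must therefore be cheap enough to encourage the agent and
expensive enough not to tempt her. With many optional tasks, the admissible
price of each depends on the prices of the others. These dependencies can be
cyclic, although the task graph is not.

\medskip\noindent\textbf{The model.}
A \emph{time-inconsistent planning model} $M=(G,w,s,t,\beta,r)$ consists of a
directed acyclic graph $G=(V,E)$ with $n$ vertices, nonnegative arc weights $w$,
a start $s$, a target $t$, a bias $0<\beta<1$, and a final reward $r$. All
numbers are rational, and every vertex lies on an $s$-$t$ path. The feedback
edge number of $G$ is $\fes(G)=|E|-n+1$.

A \emph{scheme} consists of new weights $w'\ge0$ and intermediate rewards
$\rho(v)\ge0$ for $v\ne t$. Its \emph{potential} $y$ is the least net cost of
reaching the target:
\begin{equation}\label{eq:pot}
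 y(t)=0,\qquad y(v)=\min_{vx\in E}\bigl(w'(vx)+y(x)\bigr)-\rho(v).
\end{equation}
The \emph{perceived cost} of an arc $vx$ is $w'(vx)+\beta y(x)$. The agent
\emph{follows} an $s$-$t$ path $P$ if, at every vertex $v\neq t$ of $P$, the arc
of $P$ has the least perceived cost among the arcs leaving $v$, and this cost is
at most $\beta r$. For $\rho=0$ this is the model of~\cite{KO}, and rewards are
treated as in~\cite{AKmot}. Our definition resolves ties in favor of $P$; see
Remark~\ref{rem:ties} for other rules.

\medskip\noindent\textbf{Guiding along a prescribed route.}
In our main problem, $T$ is the arc set of an $s$-$t$ path. This is the setting
of Oren and Soker~\cite{OS}, and of the results on adding arcs in~\cite{BDFGI}.

\defproblem{\RP}
{A model $M$, an $s$-$t$ path $P$ with $T=E(P)$, bounds
$0\le\ell(e)\le u(e)$ for every arc $e\notin T$, and a cap $\bar\rho(v)\ge 0$
for every $v\ne t$. Upper bounds and caps may be infinite.}
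{Find a scheme with $w'=w$ on $T$, $\ell\le w'\le u$ outside $T$, and
$\rho\le\bar\rho$, under which the agent follows $P$, or report that there is
none.}

We call such a scheme \emph{feasible}. A \emph{detour} is an arc outside $T$
that starts on $P$. As in~\cite{BDFGI}, the instance is a \emph{path with
detours} if $P$ contains all vertices.

\medskip\noindent\textbf{Games on graphs.}
A \emph{simple stochastic game} has two sinks $\bot,\top$ and positions of three
kinds, Max, Min, and chance, each with two successors. A token is moved by the
owner of the current position, or by a fair coin. The value $\val(p)$ is the
probability of reaching $\top$ from $p$ when Max maximizes it and Min minimizes
it. The game is \emph{stopping} if a sink is reached almost surely under all
strategies.

\begin{proposition}[\cite{Condon,ZP,AM}]\label{prop:ssg}
The vector $\val$ is the least nonnegative vector $x$ such that $x_\top\ge1$
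and, at every Max, Min, or chance position $p$, the number $x_p$ is at least the
maximum, minimum, or mean, respectively, over the successors of $p$. It
satisfies these conditions with equality. Deciding whether $\val(p)\le1/2$ is in
$\NP\cap\coNP$ and is polynomial-time equivalent to computing all values. A
chance move with rational probabilities can be simulated by polynomially many
fair chance positions.
\end{proposition}

In a \emph{mean-payoff game}, two players move a token forever in a weighted
graph and compete over the sign of the long-run average weight. We use these
games only through the following fact. (Negating the variables gives the
max-atom problem of~\cite{BNR}.)

\begin{proposition}[\cite{MSS}; see also \cite{BM}]\label{prop:mpg}
Deciding the winner of a mean-payoff game is in $\NP\cap\coNP$. It is
polynomial-time equivalent to deciding whether a system of constraints
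$x_i\ge c+\min\{x_j,x_k\}$, with integers $c$ written in binary, has a real
solution.
\end{proposition}

All equivalences in this paper are under polynomial-time Turing reductions.

\medskip\noindent\textbf{Our contribution.}
Our main result is that, for every fixed rational $\beta\in(0,1)$, \RP{} is
equivalent to solving simple stochastic games. Theorem~\ref{thm:upper} solves
any instance by means of a single game. The reason is that the pointwise minimum
of two feasible potentials is again feasible, and the constraints on potentials
can be read as moves. Max picks a requirement to check, Min picks the plan that
the agent has in mind, and the bias acts as a coin with probabilities $\beta$
and $1-\beta$. Theorem~\ref{thm:lower} shows conversely that every game can be
encoded in a path with detours whose weights are bounded by a constant. It is
enough that the principal may lower the weights of the detours, or that she may
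raise them by a bounded amount.

For intermediate rewards alone the coin disappears, and
Theorem~\ref{thm:rewards} gives an equivalence with mean-payoff games. For a
prescribed route, the tools now compare as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Tool & Complexity\\
\hline
deleting arcs & $\NP$-complete \cite{OS}\\
adding few arcs & $\mathsf W[1]$-hard \cite{BDFGI}\\
raising weights without limit & polynomial \cite{AKpen}\\
lowering weights, or choosing them from intervals
 & equivalent to simple stochastic games\\
intermediate rewards with caps & equivalent to mean-payoff games\\
\hline
\end{tabular}
\end{center}

So, on a prescribed route, changing weights is easier than deleting arcs, unless
$\NP=\coNP$. Corollaries~\ref{cor:alg} and~\ref{cor:poly} list the resulting
exact algorithms. Theorem~\ref{thm:fptas} needs no game solver. It minimizes the
largest penalty, or the largest two-sided change, within a factor
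$1+\varepsilon$, while keeping the final reward unchanged.

The last two theorems mark the limits of this approach. By
Theorem~\ref{thm:np}, the problem is $\NP$-complete if prescribed arcs also have
intervals, or if there is a budget on the total change.
Theorem~\ref{thm:general} treats an arbitrary set $T$ of $k$ arcs with unlimited
penalties. The least sufficient reward can be approximated within
$2+2\beta k/(1-\beta)$, and for $k\ge2$ every ratio below $1+\beta(k-1)$ is
$\NP$-hard.

\medskip\noindent\textbf{Related work.}
The closest work is that of Albers and Kraft~\cite{AKpen} on unlimited
penalties. For a given route, they compute penalties in one backward pass, which
raises each detour until it stops being tempting. The same calculation appears
in our constraint~\eqref{c:on}. Upper bounds on the weights send requirements
forward as well, and this is what creates a game. For $T=\emptyset$, they give a
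$2$-approximation and prove hardness within $1.08192$.
Theorem~\ref{thm:general} builds on their algorithm and on their encoding of
truth assignments. When the route is free, finding a motivating subgraph and
placing rewards are both $\NP$-hard~\cite{Tang,AKmot}. Belova, Dementiev,
Ignatiev, and Sagunov~\cite{BDIS} study deletions and additions under structural
parameters.

The link between games and monotone systems of inequalities is known;
see~\cite{MSS} for the deterministic case and~\cite{BM,AGS} for the stochastic
case. The discounting argument in Theorem~\ref{thm:upper} follows
Condon~\cite{Condon} and Zwick and Paterson~\cite{ZP}. What is new here is that
guiding a present-biased agent is such a system, and that it is expressive
enough to encode every game.

\section{Motivate by Changing Weights}

In this section we prove the equivalence with simple stochastic games and give
the approximation scheme.

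A \emph{term} is an affine function $c+\sum_jp_jx_j$ with rational
coefficients, where $p_j\ge0$ and $\sum_jp_j=1$. A \emph{monotone system} is a
finite set of constraints
\[
 x_i\ \ge\ \min_a\max_b A_{ab}(x),
\]
where the $A_{ab}$ are terms. Adding the same number to all variables preserves
solutions. A \emph{selection} fixes one index $a$ in every constraint, which
gives a system of linear inequalities. A \emph{$\delta$-solution} violates no
constraint by more than $\delta$. Note that a $\delta$-solution $x$ of the
system is a $\delta$-solution of the selection that attains the minima at $x$.

\begin{proposition}\label{prop:lp}
For every monotone system one can compute in polynomial time an integer $B\ge1$
with the following properties.
\begin{enumerate}
\item[(a)] If the system has a solution, it has one with all values in $[0,B]$.
\item[(b)] If a selection has a $(1/B)$-solution, then it has a solution.
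\end{enumerate}
\end{proposition}

This follows from the standard bounds on linear
programs~\cite[Chapter~10]{Schrijver}. A feasible linear system has a solution
of polynomial bit length, which we shift to get~(a). The least $\delta\ge0$ for
which a selection has a $\delta$-solution is the optimum of a linear program. It
therefore has polynomial bit length, which gives~(b).

Consider an instance of \RP, and put $\ell=u=w$ on $T$. For $v\in P-t$, let
$v^+$ be the next vertex of $P$ and let $w_v=w(vv^+)$. Let $\mathcal S$ be the
following monotone system, where constraints containing an infinite constant are
omitted:
\begin{align}
y(x)&\ge y(v)-u(vx) && vx\in E,\label{c:up}\\
y(x)&\ge y(v^+)+\bigl(w_v-u(vx)\bigr)/\beta && vx\in E,\ v\in P,\label{c:tempt}\\
y(t)&\ge y(v^+)+w_v/\beta-r && v\in P-t,\label{c:quit}\\
y(v)&\ge \min_{vx\in E}\bigl(\ell(vx)+y(x)\bigr)-\bar\rho(v)
   && v\notin P,\label{c:off}\\
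y(v)&\ge \min_{vx\in E}\max\bigl\{\ell(vx)+y(x),\
   w_v+\beta y(v^+)+(1-\beta)y(x)\bigr\}-\bar\rho(v) && v\in P-t.\label{c:on}
\end{align}

\begin{lemma}\label{lem:system}
A rational vector $y$ with $y(t)=0$ is the potential of a feasible scheme if and
only if it solves $\mathcal S$. The scheme can be computed from $y$ in
polynomial time.
\end{lemma}

\begin{proof}
Constraint~\eqref{c:quit} says exactly that the arcs of $P$ have perceived cost
at most $\beta r$. The arc $vv^+$ has the least perceived cost at $v$ if and
only if
\begin{equation}\label{eq:fence}
 w'(vx)\ge w_v+\beta y(v^+)-\beta y(x)\qquad\text{for all } vx\in E.
\end{equation}
For $v\in P$, let $\lambda(vx)$ be the larger of $\ell(vx)$ and the right side
of~\eqref{eq:fence}. For $v\notin P$, let $\lambda(vx)=\ell(vx)$.
Then~\eqref{c:tempt} says that $\lambda\le u$, while~\eqref{c:off}
and~\eqref{c:on} say that
\[
 y(v)\ge\min_{vx\in E}\bigl(\lambda(vx)+y(x)\bigr)-\bar\rho(v).
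\]

A feasible scheme satisfies $\lambda\le w'\le u$ and $0\le\rho\le\bar\rho$.
Together with~\eqref{eq:pot}, this gives \eqref{c:up}, \eqref{c:tempt},
\eqref{c:off}, and~\eqref{c:on}.

Conversely, let $y$ solve $\mathcal S$. Define
\[
 w'(vx)=\max\{\lambda(vx),\,y(v)-y(x)\},\qquad
 \rho(v)=\max\Bigl\{0,\ \min_{vx\in E}\bigl(\lambda(vx)+y(x)\bigr)-y(v)\Bigr\}.
\]
By~\eqref{c:up} and~\eqref{c:tempt} we have $\lambda\le w'\le u$, and in
particular $w'=w$ on $T$. By~\eqref{c:off} and~\eqref{c:on} we have
$\rho\le\bar\rho$. Finally, $\min_{vx}(w'(vx)+y(x))=y(v)+\rho(v)$. Hence $y$ is
the potential of this scheme, and $w'\ge\lambda$ gives~\eqref{eq:fence}.
\end{proof}

\begin{theorem}\label{thm:upper}
\RP{} can be solved in polynomial time, given the values of one stopping simple
stochastic game. This game can be constructed in polynomial time and has at most
$\fes(G)$ Min positions. The bias $\beta$ may be part of the input.
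\end{theorem}

\begin{proof}
Add the trivial constraints $y(v)\ge y(v)$ to $\mathcal S$, and take $B$ from
Proposition~\ref{prop:lp}. Let $F_v(y)$ be the largest right side among the
constraints with left side $y(v)$. Then $\mathcal S$ reads $y\ge F(y)$. The map
$F$ is monotone and commutes with adding a constant to all coordinates. Let
$C\ge1$ bound the absolute values of the constants in the terms, and put
$\gamma=1/(1+B^{-2})$.

The game follows the formula for $F$. Each variable is a Max position that
chooses one of its constraints. Each minimum or maximum inside a constraint is a
Min or Max position. A term $A=c+\sum_xp_xy(x)$ is a chance position. It moves
to the variable $y(x)$ with probability $\gamma p_x$, to $\top$ with probability
$(1-\gamma)(C+c)/(2C)$, and otherwise to $\bot$. Every cycle passes through a
term, so the game is stopping.

We replace each choice among $d$ successors by $d-1$ binary choices, and each
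chance move by fair coins. Minima occur only in~\eqref{c:off} and~\eqref{c:on}.
Hence there are at most $\sum_{v\ne t}(d_{\rm out}(v)-1)=\fes(G)$ Min positions.

Let $\kappa=(1-\gamma)/(2\gamma C)$, and write the value of the position of the
variable $y(v)$ as $\frac12+\kappa\bar y(v)$. The position of a term $A$ then
has value
\[
 \gamma\sum_xp_x\bigl(\tfrac12+\kappa\bar y(x)\bigr)+(1-\gamma)\frac{C+c}{2C}
 =\tfrac12+\kappa\gamma A(\bar y).
\]
Taking minima and maxima, we obtain $\bar y=\gamma F(\bar y)$.

The algorithm takes the selection that attains the minima at $\bar y$ and solves
it by linear programming. If there is a solution, we shift it so that $y(t)=0$
and apply Lemma~\ref{lem:system}. Otherwise we report that no scheme exists.

To justify the negative answer, suppose that $\mathcal S$ has a solution $y^*$.
We may assume that its values are in $[0,B]$. Let
$a=\max_v(\bar y(v)-y^*(v))$. Then
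\[
 \bar y=\gamma F(\bar y)\le\gamma F(y^*)+\gamma a\le y^*+\gamma a,
\]
so $a\le\gamma a$, that is, $a\le0$. Thus $\bar y\le B$, and
$F(\bar y)=\bar y+B^{-2}\bar y\le\bar y+1/B$. So $\bar y$ is a $(1/B)$-solution
of our selection, which has a solution by Proposition~\ref{prop:lp}(b).
\end{proof}

Next we show that the game cannot be avoided.

\begin{theorem}\label{thm:lower}
Fix a rational $\beta\in(0,1)$. Deciding whether $\val(p_0)\le1/2$ in a simple
stochastic game reduces in polynomial time to \RP{} on paths with detours,
without intermediate rewards. All weights, bounds, and $r$ are integers bounded
by a function of $\beta$. This holds in each of the following cases, where
$\Delta$ is a constant depending on $\beta$.
\begin{enumerate}
\item Every detour can be lowered to any nonnegative weight, but not raised.
\item Every detour can be raised by at most $\Delta$, but not lowered.
\item Every detour can be changed by at most $\Delta$ in either direction.
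\end{enumerate}
\end{theorem}

\begin{proof}
We first write the game as a monotone system in which all averages have weights
$\beta$ and $1-\beta$. Take a variable $x_p$ for every position and sink, with
the constraints
\[
 x_p\ge x_\bot,\qquad x_\top\ge x_\bot+1,\qquad x_\bot\ge x_{p_0}-\tfrac12.
\]
Let $p$ have successors $q,q'$. If $p$ is a Max position, add $x_p\ge x_q$ and
$x_p\ge x_{q'}$. If it is a Min position, add $x_p\ge\min\{x_q,x_{q'}\}$. For a
chance position we use von Neumann's simulation of a fair coin~\cite{vN}. We add
two new variables $x',x''$ and the constraints
\[
 x_p\ge\beta x'+(1-\beta)x'',\qquad x'\ge\beta x_p+(1-\beta)x_q,\qquad
 x''\ge\beta x_{q'}+(1-\beta)x_p.
\]
Substituting the last two into the first gives $x_p\ge(x_q+x_{q'})/2$.
Conversely, if $x_p=(x_q+x_{q'})/2$, then all three can be satisfied with
equality.

If $\val(p_0)\le1/2$, then $\val$ extends to a solution with values in $[0,1]$.
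Any solution, shifted so that $x_\bot=0$, dominates $\val$ by
Proposition~\ref{prop:ssg}. So the system is solvable if and only if
$\val(p_0)\le1/2$. Rename its variables $x_1,\dots,x_N$. Every constraint has
the form
\begin{equation}\label{eq:normal}
 x_i\ge c+(1-\beta)\min_{j\in J}x_j+\beta\min_{j\in J'}x_j,
 \qquad c\in\{-\tfrac12,0,1\},
\end{equation}
where the sets $J,J'$ are nonempty and may coincide.

\smallskip\noindent\emph{Construction.}
Let $b=\lceil2/(1-\beta)\rceil$, $H=b+1$, $K=4H$, and
$r=\lceil 5H/\beta\rceil$. Note that $1+\beta H<b$. Take $B$ from
Proposition~\ref{prop:lp} for the system~\eqref{eq:normal}. Let $L$ be the least
integer with $3H\beta^L\le1/B$; it is polynomial in the size of the game.

The path $P$ consists of one \emph{block} for each constraint, followed by the
vertices $g,a_1,\dots,a_{N+1},t$. The arc of $P$ leaving a block vertex has
weight $(1-\beta)K$. Further, $w(ga_1)=K$, $w(a_ia_{i+1})=1$, and
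$w(a_{N+1}t)=b$. Each $a_i$ with $i\le N$ has a detour to $t$ with $u=3H$. The
block of~\eqref{eq:normal} consists of the following vertices, in this order:
\begin{itemize}
\item a first vertex, with a detour to $a_i$ that has $u=K-\beta c$;
\item a second vertex, with detours to all $a_j$, $j\in J$;
\item a chain of $L$ vertices, each with detours to all $a_j$, $j\in J'$;
\item a last vertex, with a detour to $t$.
\end{itemize}
The detours in the last three items have $u=K+H$.

We prove correctness for arbitrary lower bounds with $0\le\ell\le u-3H$. Case~1
is obtained by taking $w=u$ and $\ell=0$. For cases~2 and~3 we take $\ell=u-3H$,
and let $w$ be the left end or the midpoint of the interval. Multiplying all
weights, bounds, and $r$ by twice the denominator of $\beta$ makes them
integers.

For $g$ and the block vertices, write $D(v)=y(v)-K$. For a block vertex $v$, let
$\mu(v)$ be the least potential of the head of a detour from $v$. The perceived
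cost of $vv^+$ is
\[
 (1-\beta)K+\beta y(v^+)=K+\beta D(v^+).
\]

\smallskip\noindent\emph{From a scheme to a solution.}
Given a feasible scheme, let $x_i=y(a_i)\in[0,3H]$. We have $D(g)=x_1\ge0$. We
show by backward induction that every block vertex satisfies
\begin{equation}\label{eq:avg}
 D(v)\ge\beta D(v^+)+(1-\beta)\mu(v),
\end{equation}
and hence $D(v)\ge0$. A detour $vz$ does not tempt the agent, so
\[
 w'(vz)+y(z)-K\ge\beta D(v^+)+(1-\beta)y(z).
\]
For the arc $vv^+$, the corresponding quantity is $(1-\beta)K+D(v^+)$. This is
at least the right side of~\eqref{eq:avg}, since $K\ge\mu(v)$ and $D(v^+)\ge0$.
Thus~\eqref{eq:avg} holds.

Applying~\eqref{eq:avg} along a chain gives $D\ge(1-\beta^L)\min_{J'}x_j$ at the
start of the chain. So the second vertex $v_2$ of the block satisfies
\[
 D(v_2)\ge(1-\beta)\min_Jx_j+\beta\min_{J'}x_j-3H\beta^L.
\]
The detour at the first vertex is not tempting, so
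$K-\beta c+\beta x_i\ge K+\beta D(v_2)$, that is, $x_i\ge c+D(v_2)$. Hence $x$
is a $(1/B)$-solution of~\eqref{eq:normal}, and the system is solvable by
Proposition~\ref{prop:lp}(b).

\smallskip\noindent\emph{From a solution to a scheme.}
If the system is solvable, it has a solution $x$ with values in $[b,b+1]$. Put
$w'(a_it)=x_i$. By backward induction, $y(a_i)=x_i$. The agent continues along
$P$ at $a_i$, because $1+\beta y(a_{i+1})\le1+\beta H<b\le x_i$. Also
$D(g)=x_1\in[0,H]$.

Process the block vertices backward, and give each detour $vz$ the weight
\begin{equation}\label{eq:choice}
 w'(vz)=K+\beta\bigl(D(v^+)-y(z)\bigr).
\end{equation}
All arcs leaving $v$ then have the same perceived cost, and~\eqref{eq:avg} holds
with equality. Therefore $D$ stays in $[0,H]$, and all perceived costs along $P$
are at most $K+H\le\beta r$.

It remains to check the bounds. The weights~\eqref{eq:choice} lie strictly
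between $K-H$ and $K+H$. This verifies all bounds except the upper bound at the
first vertex of a block. At the last vertex of the block we have $\mu=0$, so
$D\le\beta H<b\le\min_{J'}x_j$. Hence $D<\min_{J'}x_j$ along the whole chain,
and~\eqref{eq:normal} gives $D(v_2)<x_i-c$. So the weight~\eqref{eq:choice} at
the first vertex is less than $K-\beta c$, as required.
\end{proof}

\begin{remark}\label{rem:ties}
Theorems~\ref{thm:upper} and~\ref{thm:lower} remain true if ties are broken by
any given order on the arcs. Some of the inequalities~\eqref{eq:fence} must then
be strict. Once the minimizing arcs in~\eqref{eq:pot} are fixed, all conditions
on $(w',\rho,y)$ are linear. So strictness can be replaced by a margin
$\sigma>0$ of polynomial bit length. For the arcs concerned, we replace $w_v$ by
$w_v+\sigma$ in~\eqref{c:tempt}, \eqref{c:on}, and~\eqref{eq:fence}, and the
proofs are unchanged. In Theorem~\ref{thm:lower}, the weights~\eqref{eq:choice}
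lie strictly inside their intervals. By continuity, we may add a small
$\sigma>0$ in~\eqref{eq:choice}, which makes the arcs of $P$ strictly best.
\end{remark}

Algorithms for games now carry over. Ludwig~\cite{Ludwig} solves stopping games
with $d$ Min positions in expected time $2^{O(\sqrt d)}$ times a polynomial. A
recent preprint~\cite{OpenAI} finds the vertices of nonnegative value in a
turn-based stochastic mean-payoff game of bit length $S$ in time
$2^{O(\log^2S)}$. This decides whether $\val(p)\ge\theta$: put loops on the
sinks, pay $1-\theta$ per step at $\top$ and $-\theta$ elsewhere, and scale to
integers. The values have polynomial bit length, so binary search finds them.

\begin{corollary}\label{cor:alg}
For every fixed rational $\beta\in(0,1)$, \RP{} is polynomial-time equivalent to
solving simple stochastic games. Its decision version is in $\NP\cap\coNP$. An
instance $I$ can be solved in expected time
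$2^{O(\sqrt{\fes(G)})}\cdot|I|^{O(1)}$ and, using~\cite{OpenAI}, in
deterministic time $2^{O(\log^2|I|)}$.
\end{corollary}

For comparison, the algorithm of~\cite{BDFGI} for deleting arcs takes time
$2^{O(\fes(G))}\cdot|I|^{O(1)}$. Any polynomial algorithm for simple stochastic
games also gives one for \RP. The preprint~\cite{Concurrent} announces
polynomial-time approximation of the values of concurrent stochastic games; we
do not rely on it.

A principal may want her intervention to be as mild as possible. In case~1 of
Theorem~\ref{thm:lower}, approximating the largest discount within any factor
would already decide the game. The situation is better when weights can be
raised.

\begin{theorem}\label{thm:fptas}
Consider \RP{} without intermediate rewards, where all arcs outside $T$ have the
intervals $[w(e),w(e)+\Delta]$, or all have the intervals
$[\max\{0,w(e)-\Delta\},w(e)+\Delta]$. Let $\Delta^*$ be the least $\Delta$ that
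admits a feasible scheme. For $0<\varepsilon\le1$, in time polynomial in the
input size and $1/\varepsilon$, one can find a scheme that is feasible for
$\Delta=(1+\varepsilon)\Delta^*$, or report that no $\Delta$ suffices.
\end{theorem}

\begin{proof}
We describe a test for a given $\Delta>0$. It either correctly reports
infeasibility, or finds a scheme that is feasible once the upper bounds outside
$T$ are raised by $\varepsilon\Delta$.

Let $\eta=\varepsilon\Delta/(2n+1)$, and let $y_0$ be the vector of distances to
$t$ under the weights $\ell$. Every feasible potential $y^*$ satisfies
$y_0\le y^*\le y_0+2n\Delta$. Start with $y=y_0$. While some constraint of
$\mathcal S$ is violated by more than $\eta$, increase its left side by $\eta$.
The right sides are monotone, so this preserves $y\le y^*$ for every feasible
$y^*$. We report infeasibility as soon as $y(t)>0$ or $y(v)>y_0(v)+2n\Delta$ for
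some $v$. Otherwise, after $O(n^3/\varepsilon)$ steps, we have an
$\eta$-solution $y$ with $y(t)=0$.

We now move all errors to the upper bounds outside $T$. Let $\varphi_v$ be the
right side of~\eqref{c:off} or~\eqref{c:on}; it depends only on the
out-neighbors of $v$. Put $y'(t)=0$ and define, in reverse topological order,
\[
 y'(v)=\begin{cases}
 \max\{\varphi_v(y'),\,y(v)\}& v\notin P,\\
 \max\bigl\{\varphi_v(y'),\,\min\{y(v),\,w_v+y'(v^+)\}\bigr\}& v\in P.
 \end{cases}
\]
By induction, $y'\le y^*$ for every feasible $y^*$. So if $y'$
violates~\eqref{c:quit}, we may report infeasibility.

The vector $y'$ satisfies~\eqref{c:off} and~\eqref{c:on} by definition. On $T$,
constraint~\eqref{c:tempt} is trivial, and~\eqref{c:up} holds because
$\varphi_v(y')\le w_v+y'(v^+)$. Since $y$ is an $\eta$-solution, we have
$\varphi_v(y)\le y(v)+\eta$ and $w_v+y(v^+)\ge y(v)-\eta$. Hence
$|y'(v)-y(v)|$ exceeds the largest such difference at an out-neighbor of $v$ by
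at most $\eta$, and $|y'-y|\le n\eta$ everywhere. The remaining
constraints~\eqref{c:up} and~\eqref{c:tempt} are thus violated by at most
$(2n+1)\eta=\varepsilon\Delta$. Raising $u$ by $\varepsilon\Delta$ outside $T$
repairs them, and Lemma~\ref{lem:system} gives the scheme.

The case $\Delta^*=0$ is checked directly. Once the minimizing arcs
in~\eqref{eq:pot} are fixed, minimizing $\Delta$ is a linear program. So a
finite positive $\Delta^*$ lies in $[1/B',B']$ for a computable $B'$ of
polynomial bit length. If the test fails at $B'$, no $\Delta$ suffices.
Otherwise, bisect $[0,B']$, keeping an infeasible left end and a right end at
which the test succeeds, until the ends differ by at most $\varepsilon/B'$. The
scheme found at the right end is feasible for $(1+\varepsilon)^2\Delta^*$. It
remains to replace $\varepsilon$ by $\varepsilon/3$.
\end{proof}

\section{Motivate by Rewards}

In this section all weights are fixed, that is, $\ell=u=w$. We need two gadgets,
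which we will also use in the next section.

Fix $W\ge1$. Let $K=4W/(1-\beta)$ and $r=(K+2W)/\beta$, and write
$D(v)=y(v)-K$. Let $Z$ be a nonempty set of vertices and let $|c|\le W$. Each
gadget is a vertex $v$ of $P$ with $\bar\rho(v)=0$ whose outgoing arcs have
fixed weights.
\begin{itemize}
\item A \emph{reader} of $Z$ has $w_v=2W$ and detours of weight $K$ to the
vertices of $Z$.
\item A \emph{tester} of $(Z,c)$ has $w_v=4W$ and detours of weight $K-\beta c$
to the vertices of $Z$.
\end{itemize}

\begin{lemma}\label{lem:gadget}
Let $\mu=\min_{z\in Z}y(z)$. At a tester $v$, the arc $vv^+$ has the least
perceived cost if and only if $\mu\ge c+D(v^+)$. If $0\le\mu\le W$ and
$-W\le D(v^+)\le2W$, then the following also hold.
\begin{enumerate}
\item At a reader, $vv^+$ has the least perceived cost, and $D(v)=\mu$.
\item At a tester, $D(v)=\mu-\beta c$.
\item In both cases, $-W\le D(v)\le2W$, and $vv^+$ has perceived cost at most
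$\beta r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract $\beta K=K-4W$ from all perceived costs. At a tester, $vv^+$ then has
cost $4W+\beta D(v^+)$, and the best detour has cost $4W+\beta(\mu-c)$. This
gives the first claim. At a reader, the two costs are $2W+\beta D(v^+)\le4W$ and
$4W+\beta\mu\ge4W$. In both cases the cost of $vv^+$ is at most
$6W=\beta r-\beta K$. Finally, $D(v)=\min\{2W+D(v^+),\mu\}=\mu$ at a reader,
and $D(v)=\min\{4W+D(v^+),\mu-\beta c\}=\mu-\beta c$ at a tester.
\end{proof}

\begin{theorem}\label{thm:rewards}
For every fixed rational $\beta\in(0,1)$, \RP{} with fixed weights is
polynomial-time equivalent to solving mean-payoff games. This holds even if
rewards are forbidden on $P$ and unlimited elsewhere, so that no intermediate
reward is ever paid. The reduction to games also works when $\beta$ is part of
the input.
\end{theorem}

\begin{proof}
When $\ell=u=w$, constraint~\eqref{c:tempt} says that every maximum
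in~\eqref{c:on} is attained by its first term. So the second terms can be
dropped. All constraints of $\mathcal S$ then have the form
$x_i\ge\min_j(c_j+x_j)$. Auxiliary variables and scaling bring such a system to
the form of Proposition~\ref{prop:mpg}. To find a solution, replace the minima
one at a time by a term that keeps the system solvable, and solve the resulting
linear system. Lemma~\ref{lem:system} then gives the rewards.

For the converse, take a system of constraints $x_i\ge c+\min\{x_j,x_k\}$ on $N$
variables, and let $C\ge1$ bound all $|c|$. Suppose that two consecutive values
in the sorted order of a solution differ by more than $C$. Lowering all values
above this gap by the same amount, until the gap equals $C$, preserves every
constraint. So a solvable system has a solution in $[0,W]^N$, where $W=NC$.

Create vertices $a_1,\dots,a_N$ outside $P$, each with a single outgoing arc
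$a_it$ of weight $W$. Thus $x_i:=y(a_i)=W-\rho(a_i)$ can be any rational number
not exceeding $W$. For each constraint, $P$ contains a tester of $(\{a_i\},c)$
followed by a reader of $\{a_j,a_k\}$. The path ends with a tester of
$(\{a_1,\dots,a_N\},0)$, a vertex $g$, and the target $t$, where $w(gt)=K$.

Since $D(g)=0$, the agent passes the last tester only if all $x_i$ are
nonnegative. In that case, Lemma~\ref{lem:gadget} applies to all gadgets by
backward induction. It shows that the agent follows $P$ if and only if $x$
satisfies all constraints.
\end{proof}

The recent preprint~\cite{MPG}, which refines an algorithm of OpenAI, computes
the values of mean-payoff games in strongly polynomial time.

\begin{corollary}\label{cor:poly}
Using~\cite{MPG}, \RP{} with fixed weights can be solved in polynomial time.
\end{corollary}

Albers and Kraft~\cite{AKmot} proved that motivating the agent by rewards that
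she never collects is $\NP$-complete. Theorem~\ref{thm:rewards} and
Corollary~\ref{cor:poly} show that this hardness comes from the choice of the
route.

\section{Beyond a Fixed Route}

\RP{} assumes that prescribed tasks keep their costs, that each arc has its own
bounds, and that the whole route is given. We show that dropping any one of
these assumptions leads to $\NP$-hardness.

\begin{theorem}\label{thm:np}
For every fixed rational $\beta\in(0,1)$, the decision version of \RP{} without
intermediate rewards becomes $\NP$-complete under either of the following
changes.
\begin{enumerate}
\item The total change $\sum_e|w'(e)-w(e)|$ must not exceed a given budget.
\item The weights of prescribed arcs are also chosen from given intervals.
\end{enumerate}
\end{theorem}

\begin{proof}
For membership in $\NP$, guess the minimizing arcs in~\eqref{eq:pot} and solve a
linear program.

Both reductions use the gadgets above with $W=1$, and $P$ ends with an arc $gt$
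of weight $K$. There are vertices $a_i$ outside $P$ whose only outgoing arc
$a_it$ has original weight $1$ and new weight $x_i\in[0,1]$. All other weights
are fixed unless stated otherwise. For a set $Z$ of vertices $a_i$, a
\emph{$Z$-block} is a tester of $(\{t\},0)$ followed by a reader of $Z$. By
Lemma~\ref{lem:gadget}, its tester has $D=0$, and the agent passes the block if
and only if $x_i=0$ for some $a_i\in Z$.

For the first claim we reduce from \textsc{Vertex Cover}. Take a vertex $a_i$
for each vertex $i$ of the given graph, and an $\{a_i,a_j\}$-block for each edge
$ij$. The least total change equals the size of a minimum vertex cover.

For the second claim we reduce from 3-SAT. Take a vertex $a_\xi$ for each
literal $\xi$. The path $P$ starts with $s$ and continues with one block for the
literals of each clause. Then, for each variable $X$, it has a vertex $q_X$
followed by a reader of $\{a_{\neg X}\}$. The prescribed arc leaving $q_X$ has
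an adjustable weight $\omega_X\in[0,2]$. The vertex $q_X$ also has a detour of
weight $0$ to a new vertex, whose only outgoing arc goes to $a_X$ and has weight
$K+1$. Finally, $w_s=4$, and $s$ has a detour of weight $4-\beta\theta$ to every
$q_X$, where $\theta=\beta(2-\beta)$.

We have
\[
 D(q_X)=\min\{\omega_X+x_{\neg X},\,1+x_X\}\in[0,2],
\]
so Lemma~\ref{lem:gadget} applies to all gadgets by backward induction. The arcs
of $P$ leaving $s$ and $q_X$ have perceived cost at most $K+2=\beta r$. The
agent stays on $P$ at $q_X$ if and only if
$\omega_X\le\beta(1+x_X-x_{\neg X})$. Since $D(s^+)=0$, she stays on $P$ at $s$
if and only if $D(q_X)\ge\theta$ for all $X$.

Suppose that she follows $P$. Then every clause contains a literal $\xi$ with
$x_\xi=0$. We cannot have $x_X=x_{\neg X}=0$, since then
$D(q_X)\le\omega_X\le\beta<\theta$. So the formula is satisfiable.

Conversely, given a satisfying assignment, put $x_\xi=0$ for true literals and
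$x_\xi=1$ for false ones, and let $\omega_X=\beta(1+x_X-x_{\neg X})$. Then
$D(q_X)\in\{1,2\beta\}$. Both numbers are at least $\theta$, so the agent
follows $P$.
\end{proof}

We turn to an arbitrary set $T$. A \emph{$T$-path} is an $s$-$t$ path containing
all arcs of $T$. We allow unlimited penalties, so each single route can be
handled in polynomial time~\cite{AKpen}. The difficulty is to choose one.

\defproblem{\TP}
{A model $M$ without a specified reward, and a set $T$ of $k$ arcs such that a
$T$-path exists.}
{Find a $T$-path $P$, weights $w'\ge w$ with $w'=w$ on $T$, and a reward $r$,
such that the agent follows $P$ (with $\rho=0$) and $r$ is as small as
possible.}

\begin{theorem}\label{thm:general}
\TP{} can be approximated in polynomial time within the ratio
$2+2\beta k/(1-\beta)$. For every fixed rational $\beta\in(0,1)$ and every fixed
$k\ge2$, it is $\NP$-hard to approximate within any ratio smaller than
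$1+\beta(k-1)$.
\end{theorem}

\begin{proof}
\emph{The algorithm.}
We extend the algorithm of~\cite{AKpen} for $k=0$. Let $d$ be the distance to
$t$ under $w$. Find a $T$-path $Q$ that minimizes
\[
 \alpha=\max_{vx\in E(Q)}\bigl(w(vx)+\beta d(x)\bigr).
\]
To do so, try each of the at most $|E|$ thresholds, and test by reachability
whether the arcs within the threshold contain a $T$-path. Penalties only
increase perceived costs, so the optimal reward is at least $\alpha/\beta$.

For each $v\neq t$, fix the first arc of a shortest $v$-$t$ path, and call it
the \emph{tree arc} of $v$. Give a prohibitively large weight to every arc that
is neither a tree arc nor on $Q$. For $v\in Q-t$, let $v^+$ be its successor on
$Q$ and let $z(v)=w(vv^+)+\beta y(v^+)$.

Suppose that the tree arc $vx$ of a vertex $v\in Q$ is not on $Q$. The
\emph{branch} of $v$ follows tree arcs until it returns to $Q$, at a vertex
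$v'$. Its original weight is $d(v)-d(v')$. The branch is \emph{harmless} if $Q$
has no prescribed arc between $v$ and $v'$. Going backward along $Q$, set
\[
 w'(vx)=\begin{cases}
 w(vx)+d(v)-d(v')&\text{if the branch is harmless},\\
 \max\{w(vx),\,z(v)-\beta y(x)\}&\text{otherwise}.
 \end{cases}
\]
Let $P$ be obtained by always taking an arc of least perceived cost, with ties
resolved in favor of $Q$. This path enters only harmless branches, so it is a
$T$-path.

Let $j(v)$ be the number of prescribed arcs on $Q$ after $v$, and let
$\kappa=2\alpha/(1-\beta)$. We show by backward induction that
\begin{equation}\label{eq:inv}
 y(v)\le2d(v)+\kappa j(v)\qquad\text{for all }v\in Q.
\end{equation}
This holds at $t$. For $v\ne t$, write $j=j(v)$. The hypothesis for $v^+$ gives
$z(v)\le2\alpha+\beta\kappa j$. If $vv^+$ is the tree arc, then~\eqref{eq:inv}
follows from $y(v)\le w(vv^+)+y(v^+)$. If the branch is harmless, it follows
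from $y(v)\le2(d(v)-d(v'))+y(v')$. Otherwise $j(v')\le j-1$, so
$y(x)\le2d(x)+\kappa(j-1)$. By the choice of $w'(vx)$,
\[
 y(v)\le\max\{w(vx)+y(x),\ z(v)+(1-\beta)y(x)\}.
\]
The first expression is at most $2d(v)+\kappa j$. The second is at most
\[
 2\alpha+\beta\kappa j+2d(v)+(1-\beta)\kappa(j-1)=2d(v)+\kappa j.
\]
This proves~\eqref{eq:inv}.

At a vertex $v$ of $Q$, the agent thus perceives a cost of at most
$z(v)\le2\alpha+\beta\kappa k$. Inside a harmless branch of $v$, she perceives
at most $d(v)-d(v')+\beta y(v')$. This does not exceed the perceived cost of the
first arc of the branch, which is at most $z(v)$ if she entered it. So the
reward $r=2\alpha/\beta+\kappa k$ suffices, which gives the claimed ratio.

\smallskip\noindent\emph{The lower bound.}
We reduce from 3-SAT. Let $h=\lceil k/(1-\beta)\rceil+1$. A \emph{corridor
pointing to} a vertex $p$ is a path $c_0c_1\cdots c_h$ with arcs of weight
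$1-\beta$, together with \emph{exits}: an arc $c_0p$ of weight $0$, and arcs
$c_ip$ of weight $1$ for $1\le i<h$. All arcs outside corridors have weight $0$.

For every sequence $\tau$ of at most $k-1$ clauses, take a vertex $p_\tau$,
where $p_\emptyset=t$. Let $\tau C$ be such a sequence, of length $j\ge1$ and
with last clause $C$. For each literal $\xi$ of $C$, take a corridor
$(\tau C,\xi)$ of \emph{level} $j$ pointing to $p_\tau$, and add an arc from
$p_{\tau C}$ to its first vertex. For every $\tau$ of length $k-1$, take one
corridor of level $k$ pointing to $p_\tau$.

We arrange the corridors into stages $k,k-1,\dots,1$, in this order from $s$ to
$t$. Stage $k$ is a path through all corridors of level $k$. Stage $j<k$ offers,
for each variable in turn, a choice between two internally disjoint paths, one
for each truth value. The path of a truth value starts with an arc to a new
vertex. It then runs through all corridors of level $j$ whose literal is made
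false by that value. Each stage is followed by one prescribed arc, and the last
of these arcs ends at $t$. The graph is acyclic, and its size is polynomial
because $k$ is fixed.

A path that takes an exit in stage $j$ misses the prescribed arc after that
stage. So $T$-paths use no exits, and a $T$-path amounts to one truth assignment
for each stage $j<k$.

Suppose that the formula is satisfiable. Let $P$ use a satisfying assignment in
every stage. Raise to $1$ the weight of every arc of weight $0$ that starts on
$P$ and is not in $P$. Each clause has a true literal, whose corridors are
disjoint from $P$. Hence $y(p_\tau)=0$ for all $\tau$, by induction on the
length of $\tau$. It follows that $y\le1$ on $P$. So every arc of $P$ has
perceived cost at most $(1-\beta)+\beta=1$, while every other arc starting on
$P$ has weight $1$. The reward $1/\beta$ suffices.

Now suppose that the formula is unsatisfiable, and that the agent follows a
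$T$-path $P$ under some $w'\ge w$. Let $1\le j\le k$, and let $P$ traverse a
corridor pointing to a vertex $p$ with $y(p)\ge j-1$. Every path from $c_1$ to
$t$ takes an exit of weight at least $1$ or runs to the end of the corridor.
Therefore
\[
 y(c_1)\ge\min\{1+y(p),\,(1-\beta)(h-1)\}\ge j,
\]
and the perceived cost of $c_0c_1$ is at least $1+\beta(j-1)$. The exit $c_0p$
does not tempt the agent, so
\[
 w'(c_0p)+y(p)\ge1+\beta(j-1)+(1-\beta)y(p)\ge j.
\]
Together, these bounds give $y(c_0)\ge j$.

We claim that for every $j\le k-1$, some $\tau$ of length $j$ has
$y(p_\tau)\ge j$. This is clear for $j=0$. Given such a $\tau$ of length $j-1$,
let $C$ be a clause falsified by the assignment of stage $j$. Then $P$ traverses
all corridors $(\tau C,\xi)$. Their first vertices are the only out-neighbors of
$p_{\tau C}$, so $y(p_{\tau C})\ge j$. This proves the claim.

Finally, $P$ traverses a corridor of level $k$ pointing to a vertex of potential
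at least $k-1$. At its first vertex the agent perceives a cost of at least
$1+\beta(k-1)$. Hence $r\ge(1+\beta(k-1))/\beta$.
\end{proof}

\section{Conclusion}

For a prescribed route whose tasks keep their costs, the two tools proposed
in~\cite{BDFGI} correspond exactly to two classical games. Changing weights
within intervals corresponds to simple stochastic games, and capped intermediate
rewards correspond to mean-payoff games.

Several questions remain open. Theorem~\ref{thm:general} leaves the coefficient
of $k$ between $\beta$ and $2\beta/(1-\beta)$, and we do not know its exact
value. Theorem~\ref{thm:np} uses many adjustable prescribed arcs, and it is
natural to take their number as a parameter. Finally, our rewards are capped at
each vertex separately. What is the complexity of minimizing the total reward
collected along a prescribed route, when there are no caps?

\end{document}
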